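\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\tb}{\bar\tau}
\newcommand{\Te}{\mathcal T_\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Consensus times for the Hegselmann-Krause model\\ with a large time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the consensus time of the Hegselmann-Krause model grows with the size $\tb$ of a constant time delay. The general estimates known so far are exponential in $\tb$. For a positive smooth influence function $\psi(x,y)$ and initial opinions in a fixed ball, we prove that all opinions settle within a fixed small distance of their limit in time $O(\tb^4)$, uniformly in the number of agents. The exponent $4$ is attained by a suitable $\psi$ in the plane. If $\psi(x,x)$ is constant, the worst-case time is of order $\tb^3$. On the real line it is always $O(\tb^3)$, and it is of order $\tb^2$ if $\psi(x,x)$ has nonvanishing derivative. The quartic bound persists for time-variable delays that oscillate by $O(1/\tb)$.
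\end{abstract}

\section{Introduction}

The Hegselmann-Krause model \cite{HK} describes agents who move their opinions towards those of the others. When information takes time to travel, each agent reacts to outdated opinions, and one asks whether the group still reaches consensus, and how fast.

The first question is well understood. Consensus was proved for small delays in \cite{CPP}, and for any constant delay in \cite{H3}. Continelli and Pignotti \cite{CP}, building on \cite{Cartabia}, obtained exponential convergence for any bounded time-variable delay. They also replaced the usual function of the distance by a general influence function $\psi(x,y)$. Later extensions cover a finite speed of propagation \cite{HC}, reaction delays \cite{CHP} and rooted networks with communication failures \cite{CCP}.

Much less is known about the second question. The estimates in \cite{H3,CP,CCP} give consensus times that are exponentially large in the delay, even when the delay is constant. A much better rate is proved in \cite{H} for the distance between simultaneous opinions of at least three agents, but that argument needs normalized weights. For a linear scalar equation with a large delay, multiple-scale analysis leads to a diffusion equation \cite{Koz}, which suggests a cubic law. We know of no polynomial bound for the nonlinear model.

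Here we prove such bounds. We also ask whether the general influence functions of \cite{CP} behave like the classical ones. They do not: the sharp exponent can be $2$, $3$ or $4$, depending on the diagonal $\psi(x,x)$ and on the dimension.

Let $N\ge2$ and let $x_i(t)\in\RR^d$ solve
\begin{equation}\label{hk}
\frac{d}{dt}x_i(t)=\sum_{j:j\ne i}a_{ij}(t)\big(x_j(t-\tau(t))-x_i(t)\big),\qquad
a_{ij}(t):=\frac{\psi(x_i(t),x_j(t-\tau(t)))}{N-1},
\end{equation}
for $t>0$ and $i=1,\dots,N$. The delay is continuous and nonnegative, with
$$\tb-\omega\le\tau(t)\le\tb,\qquad \tb\ge1,\quad\omega\ge0.$$
Thus $\omega=0$ means a constant delay. The initial data are continuous on $[-\tb,0]$ and take values in $B_M:=\{|x|\le M\}$. Throughout the paper, $\psi$ is positive, bounded and locally Lipschitz. We set $K:=\|\psi\|_\infty$, and we denote by $\psi_0>0$ and $L$ the minimum and the Lipschitz constant of $\psi$ on $B_M\times B_M$. A central role is played by the response time
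$$\kappa(x):=\frac1{\psi(x,x)}.$$
Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\psi_0,K,L,M$. In particular, they are independent of $N$ and of the delay.

\begin{defn}
We set $d(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and
$$D(t):=\max_{i,j}\ \max_{r,s\in[t-\tb,t]}|x_i(r)-x_j(s)|,\qquad D_0:=D(0).$$
For $0<\varepsilon<D_0$, the \emph{consensus time} is $\Te:=\inf\{t\ge0:D(t)\le\varepsilon\}$.
\end{defn}

For $t\ge\Te$ we have $d(t)\le\varepsilon$, and every opinion is within $\varepsilon$ of the common limit. Our first result is an upper bound.

\begin{thm}\label{upper}
Assume that, on $B_M$, the function $\kappa$ is differentiable, $|\nabla\kappa|\le\Lambda$ and $\nabla\kappa$ is $\Lambda$-Lipschitz. Then every solution to \eqref{hk} satisfies
\begin{equation}\label{main}
\Te\le Ce^{C\omega\tb}\Big(\Lambda D_0\,\tb^4+\tb^3\ln\frac{2D_0}{\varepsilon}\Big).
\end{equation}
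\end{thm}

The exponential factor is bounded when $\omega=O(1/\tb)$. For a classical influence function $\psi=\tilde\psi(|x-y|)$ we can take $\Lambda=0$. With a constant delay we then get
$$d(t)\le D(t)\le 2D_0\,e^{-ct/\tb^3},$$
whereas the rate given by \cite{CP} is of order $e^{-3K\tb}/\tb$. For general $\psi$, the quartic term cannot be removed.

\begin{thm}\label{four}
There are a smooth symmetric function $\psi:\RR^2\times\RR^2\to[1,3]$ and absolute constants $M,c,\tau_0>0$ with the following property. For every constant delay $\tb\ge\tau_0$ and every $N\ge2$, some solution to \eqref{hk} with initial data in $B_M$ satisfies
$$D(t)\ge2,\qquad\forall t\in[0,c\,\tb^4].$$
For $N=2$ one can even have $d(t)\ge2$ on this interval.
\end{thm}

The example embeds in every dimension $d\ge2$. On the line there is no such example, and a nonconstant $\kappa$ can instead speed up consensus.

\begin{thm}\label{line}
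Let $d=1$ and $\omega=0$. Then every solution to \eqref{hk} satisfies:
\begin{itemize}
\item[(i)] $\Te\le C\tb^3\ln(2D_0/\varepsilon)$;
\item[(ii)] $\Te\le C_\mu\tb^2/\varepsilon$, provided that $|\kappa(x)-\kappa(y)|\ge\mu|x-y|$ on $B_M$ for some $\mu>0$. Here $C_\mu$ depends also on $\mu$.
\end{itemize}
\end{thm}

The next statement shows that the exponent $2$ in (ii), and the exponent $3$ for constant $\kappa$, are sharp for each influence function concerned.

\begin{prop}\label{lower}
Let $\omega=0$ and $\tb\ge C$. For all $N$, $d$ and $\psi$, some solution with initial data in $B_M$ satisfies $D(t)>M/2$ for $t\le c\tb^2$. If $\kappa$ is constant on $B_M$, this holds for $t\le c\tb^3$.
\end{prop}

Except for the last assertion of Theorem \ref{four}, the lower bounds concern $D(t)$. For $N\ge3$ the diameter $d(t)$ may decay faster, as it does for $\psi\equiv1$ by \cite{H}.

The following picture motivates the results but is not used in the proofs. An opinion $x$ is passed on after a time of about $\tb+\kappa(x)$. From one delay interval to the next, the opinion profile is therefore diffused, and transported at speed $\kappa$, on a circle of length about $\tb$. A similar Burgers-type behavior is known for the chains of Henkin and Polterovich \cite{HP}. On the line, shocks destroy the oscillation of the profile. In the plane, they can form the sides of a polygon whose vertices erode very slowly.

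The proofs use three classical ideas: the duality between consensus and Markov processes (see \cite{Atay} for delay systems), the coupling method \cite{Lin}, and Lyapunov-Krasovskii functionals \cite{HL}. The new points are a bound on the meeting time of two backward walks through the quadratic variation of the opinions they carry, and the construction of a slowly shrinking spiral.

The paper is organized in the following way. Sect.~\ref{prel} introduces the backward walks. Theorems \ref{upper} and \ref{four} are proved in Sect.~\ref{sup} and Sect.~\ref{sfour}. Sect.~\ref{sline} deals with the real line, and Sect.~\ref{slow} with Proposition \ref{lower}.

\section{Preliminaries}\label{prel}

We use two facts from \cite[Sect.~2 and 3]{CP}. First, all opinions at times $s\ge t-\tb$ lie in the convex hull of the opinions held during $[t-\tb,t]$. Hence solutions stay in $B_M$, any two opinions are at distance at most $D_0$, and $D$ is nonincreasing. Second, $D(t+3\tb)\le(1-ce^{-3K\tb})D(t)$, so that
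\begin{equation}\label{old}
\Te\le C\tb e^{3K\tb}\ln(2D_0/\varepsilon).
\end{equation}
Our assumptions are invariant under time shifts, so every estimate can be restarted at a later time.

In this section we assume $\omega\le1$ and fix a solution with $D_0>0$. Put $\lambda_i(t):=\sum_{j\ne i}a_{ij}(t)$ for $t>0$ and $\lambda_i(t):=1/\kappa(x_i(0))$ for $t\le0$. Then $\psi_0\le\lambda_i\le K$.

\begin{defn}
A \emph{step} from $(i,t)$, with $t>0$, is the following random quadruple $(\xi,I,T,X)$. The waiting time $\xi$ has law
$$\PP(\xi>u)=S(u):=\exp\Big(-\int_0^u\lambda_i(t-r)\,dr\Big).$$
If $\xi<t$, we choose $I=j\ne i$ with probability $a_{ij}(t-\xi)/\lambda_i(t-\xi)$, and set $T=t-\xi-\tau(t-\xi)$ and $X=x_I(T)$. If $\xi\ge t$, we set $I=i$, $T=t-\xi-\tb$ and $X=x_i(0)$.

The \emph{walk} $(I_n,T_n,X_n)$ from $(i,t)$ starts at $(i,t,x_i(t))$ and makes a step from $(I_n,T_n)$, with waiting time $\xi_n$, as long as $T_n>0$.
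\end{defn}

Note that the density of $\xi$ is at most $K$, and that
\begin{equation}\label{tail}
S(a+u)\le e^{-\psi_0u}S(a),\qquad\forall a,u\ge0.
\end{equation}
Moreover, $X_n=x_{I_n}(T_n)$ whenever $T_n>-\tb$.

\begin{lem}\label{step}
For a step from $(i,t)$, with $x:=x_i(t)$, we have
$$\EE X=x,\qquad |\EE\xi-\kappa(x)|\le C\big(\EE|X-x|^2\big)^{1/2}.$$
\end{lem}
\begin{proof}
Let $y(u):=x_i((t-u)_+)$. By \eqref{hk}, for $0<u<t$,
$$\frac{d}{du}\big(S(u)y(u)\big)=-S(u)\sum_{j\ne i}a_{ij}(t-u)\,x_j(t-u-\tau(t-u)).$$
Integrating over $[u,t]$, we find
\begin{equation}\label{rep}
\EE[X;\xi>u]=S(u)y(u).
\end{equation}
This identity is trivial for $u\ge t$. For $u=0$ it is the first claim.

Let $m(u):=\EE[\,|X-x|\mid\xi=u]$. Given $\xi=u<t$, each $j\ne i$ is chosen with probability at least $\psi_0/(K(N-1))$. Since $\psi$ is Lipschitz,
$$|\lambda_i(t-u)-\psi(x,x)|\le C|y(u)-x|+Cm(u).$$
This also holds for $u\ge t$. Multiply by $S(u)$ and integrate. The density of $\xi$ is $\lambda_i(t-u)S(u)\ge\psi_0S(u)$, and $\int_0^\infty S=\EE\xi$. Using \eqref{rep}, we get
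$$|1-\psi(x,x)\EE\xi|\le C\,\EE[\xi|X-x|]+C\,\EE|X-x|.$$
We conclude by the Cauchy-Schwarz inequality and \eqref{tail}.
\end{proof}

Thus $X_n$, stopped at the end of the walk, is a martingale with values in a set of diameter $D_0$. Its increments are orthogonal, so
\begin{equation}\label{qv}
\EE\sum_n|X_{n+1}-X_n|^2\le D_0^2.
\end{equation}

\begin{lem}\label{overlap}
Let $b_0:=2+\psi_0^{-1}\ln4$ and $m\in\{1,2\}$. Suppose that $t'\ge b_0+3$ and $|t-t'-m\tb|\le b_0$. If $N=2$, suppose also that $i-j\equiv m \pmod 2$. Then
$$|x_i(t)-x_j(t')|\le(1-c)D_0.$$
\end{lem}
\begin{proof}
With probability at least $(1-e^{-\psi_0})^2$, the first $m$ waiting times of the walk from $(i,t)$ are at most $1$. On this event $|T_m-t'|\le b_0+2$ and $s:=\min\{T_m,t'\}\ge1$. If $N=2$, we also have $I_m=j$. So there are at least $(N-1)/2$ indices $l\notin\{I_m,j\}$.

A step from $(I_m,T_m)$ and a step from $(j,t')$ both end their wait at a time $r\in(s-1,s)$ and choose such an $l$ with density at least $\psi_0e^{-K(b_0+3)}/(N-1)$. They then produce the same opinion $x_l(r-\tau(r))$. Hence the laws of the two resulting opinions have a common part of mass at least $c$. Comparing their means gives $|X_m-x_j(t')|\le(1-c)D_0$ on our event. Outside it we use the bound $D_0$. Since $\EE X_m=x_i(t)$, the claim follows with a smaller $c$.
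\end{proof}

Now fix a unit vector $v$ and two independent walks, from $(i,t)$ and from $(j,t')$, with $|t-t'|\le\tb$. Primes refer to the second walk, and $\EE_n$ is the expectation given the first $n$ steps of both. Let $H:=\tb$ if $N=2$ and $i\ne j$, and let $H:=2\tb$ otherwise. Define
$$Z_n:=T_n-T_n',\qquad V_n:=\kappa(X_n')-\kappa(X_n),$$
$$\sigma:=\min\big\{n\ge0:\ |Z_n|\ge H\ \text{ or }\ \langle X_n-X_n',v\rangle\le D_0/2\ \text{ or }\ \min\{T_n,T_n'\}\le0\big\}.$$
The time $\sigma$ is almost surely finite, since the walks end. For $n<\sigma$ we have $Z_{n+1}-Z_n=\xi_n'-\xi_n+\zeta_n$ with $|\zeta_n|\le\omega$. Put
$$q_n:=\EE_n\big[|X_{n+1}-X_n|^2+|X_{n+1}'-X_n'|^2\big].$$
By Lemma \ref{step} and \eqref{qv},
\begin{gather}
\EE_n[Z_{n+1}-Z_n]=V_n+e_n+f_n,\qquad |e_n|\le\omega,\quad|f_n|\le C\sqrt{q_n},\label{drift}\\
\EE\sum_{n<\sigma}q_n\le2D_0^2.\label{budget}
\end{gather}

\begin{lem}\label{over}
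The overshoot $Y:=(|Z_\sigma|-H)_+$ satisfies $\PP(Y\ge u)\le e^{-\psi_0(u-2)}$ for $u\ge2$.
\end{lem}
\begin{proof}
On $\{n<\sigma\}$, condition on the first $n$ steps and on $\xi_n$, and let $a:=H-Z_n+\xi_n+1>0$. If $Z_{n+1}\ge H+u$, then $\xi_n'\ge a+u-2$. If $\xi'_n\ge a$, then $Z_{n+1}\ge H$. By \eqref{tail}, and by the symmetric argument at $-H$,
$$\PP(n<\sigma,\ |Z_{n+1}|\ge H+u)\le e^{-\psi_0(u-2)}\,\PP(n<\sigma,\ |Z_{n+1}|\ge H).$$
The events on the right are disjoint, so it suffices to sum over $n$.
\end{proof}

\begin{lem}\label{reduction}
There is $\theta\in(0,1)$, depending only on $\psi_0$ and $K$, with the following property. If $E\ge1$ and $\EE\sigma\le E$ for all choices of $v,i,j,t,t'$, then
$$D(C\tb E)\le(1-\theta)D_0.$$
\end{lem}
\begin{proof}
Each step decreases the time by at most $\tb+1/\psi_0$ on average. So the nonnegative variables $t-T_\sigma$ and $t'-T_\sigma'$ have mean at most $(\tb+1/\psi_0)E$. Let
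$$t,t'\ge b_0+3+8(\tb+1/\psi_0)E.$$
By Markov's inequality and Lemma \ref{over}, with probability at least $1/2$ we have $T_\sigma,T_\sigma'\ge b_0+3$ and $Y\le b_0$.

On this event, either $\langle X_\sigma-X_\sigma',v\rangle\le D_0/2$ or $H\le|Z_\sigma|\le H+b_0$. In the second case Lemma \ref{overlap} applies with $m=H/\tb$, possibly after exchanging the walks. Indeed, for $N=2$ the parity of $I_n-I_n'$ has not changed. By optional stopping,
$$\langle x_i(t)-x_j(t'),v\rangle=\EE\langle X_\sigma-X_\sigma',v\rangle\le(1-\theta)D_0.$$
Since $v$ is arbitrary, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{sup}

Without drift, $Z_n$ would leave $(-H,H)$ within about $\tb^2$ steps. To keep it inside for longer, the drift $V_n$ has to change repeatedly by amounts of order $1/\tb$, and \eqref{budget} limits how often this can happen. We quantify this with a convex function of $(Z_n,V_n)$.

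\begin{proof}
\emph{Step 1: choice of the parameters.} Suppose for the moment that $\omega\le\min\{1,1/(8K)\}$ and $0<\beta\le\beta_0:=\min\{1,\psi_0/2,1/K\}$. The density of $\xi_n'$ is at most $K$, so $|Z_{n+1}-Z_n|\ge1/(8K)$ with conditional probability at least $1/2$. Since $\cosh(a+s)\ge e^{-|s|}\cosh a$, Taylor's formula gives
$$\cosh(a+h)\ge\cosh a+h\sinh a+(e^{-|h|}-1+|h|)\cosh a.$$
Hence there is $c_0\in(0,1]$, depending only on $K$, such that for $n<\sigma$
\begin{equation}\label{cosh}
\EE_n\cosh(\beta Z_{n+1})\ge(1+c_0\beta^2)\cosh(\beta Z_n)+\beta\sinh(\beta Z_n)\,\EE_n[Z_{n+1}-Z_n].
\end{equation}

Now take $\beta:=1/\tb+8\omega/c_0$. If $\beta>\beta_0$, then $\tb\le\beta\tb/\beta_0\le C(1+\omega\tb)$, and \eqref{main} follows from \eqref{old}. So we assume $\beta\le\beta_0$, which implies the above restriction on $\omega$. Set
$$b:=\frac{c_0\beta}8\ge\omega,\qquad W:=e^{\beta H}\le Ce^{C\omega\tb},\qquad A:=\frac{\beta WH}{b}\le CW\tb.$$

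\emph{Step 2: the exit time.} Define
$$U_n:=V_n+\frac bHZ_n,\qquad F_n:=\cosh(\beta Z_n)+A\,(|U_n|-2b)_+.$$
Let $n<\sigma$. Since $X_n$ and $X_n'$ are martingales, Taylor's formula for $\kappa$ yields $|\EE_n[V_{n+1}-V_n]|\le\Lambda q_n$. Let $s:=\operatorname{sign}U_n$ if $|U_n|>2b$, and $s:=0$ otherwise. This is a subgradient of the convex function $(|\cdot|-2b)_+$ at $U_n$. With $G:=\beta(\sinh(\beta Z_n)+sW)$, formulas \eqref{drift} and \eqref{cosh} give
$$\EE_n[F_{n+1}-F_n]\ge c_0\beta^2\cosh(\beta Z_n)+G(V_n+e_n)+Gf_n-A\Lambda q_n.$$
We distinguish two cases, recalling that $|Z_n|<H$.

\textit{Case I: $s=0$.} Then $|V_n+e_n|\le4b$ and $|G|\le\beta\cosh(\beta Z_n)$. Thus $G(V_n+e_n)\ge-\frac{c_0}2\beta^2\cosh(\beta Z_n)$.

\textit{Case II: $s\ne0$.} Then $sV_n\ge b\ge|e_n|$ and $sG\ge0$. Thus $G(V_n+e_n)\ge0$.

In both cases $|Gf_n|\le C\beta W\sqrt{q_n}\le\frac{c_0}4\beta^2+CW^2q_n$. Therefore
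\begin{equation}\label{sub}
\EE_n[F_{n+1}-F_n]\ge\frac{c_0}4\beta^2-(CW^2+A\Lambda)q_n.
\end{equation}
On the other hand, $|Z_{n\wedge\sigma}|\le H+Y$ and $|V_{n\wedge\sigma}|\le\Lambda D_0$. By Lemma \ref{over} and $\beta\le\psi_0/2$,
$$\EE F_{n\wedge\sigma}\le W\,\EE e^{\beta Y}+A\Lambda D_0+\beta W\,\EE Y\le CW+A\Lambda D_0.$$
Sum \eqref{sub} up to $n\wedge\sigma$, use $F_0\ge0$ and \eqref{budget}, and let $n\to\infty$. Since $D_0\le2M$ and $\beta\ge1/\tb$, we obtain
$$\EE\sigma\le CW^2\tb^2(1+\Lambda D_0\tb).$$

\emph{Step 3: iteration.} By Lemma \ref{reduction}, there are times $0=t_0<t_1<\dots$ with
$$D(t_m)\le(1-\theta)^mD_0,\qquad t_{m+1}-t_m\le Ce^{C\omega\tb}\,\tb^3\big(1+\Lambda\tb(1-\theta)^mD_0\big).$$
At most $C\ln(2D_0/\varepsilon)$ iterations bring $D$ below $\varepsilon$. Summing their lengths gives \eqref{main}.
\end{proof}

\begin{oss}
A polynomial bound holds without differentiability of $\kappa$. Extend $\kappa$ from $B_M$ to a Lipschitz function on $\RR^d$, mollify it at scale $1/\tb$, and use the result to define $V_n$. The proof then applies with $\omega+C/\tb$ in place of $\omega$ and with $\Lambda\le C\tb$, where $C$ now depends also on $d$. For a constant delay this gives $\Te\le C(\tb^5+\tb^3\ln(2D_0/\varepsilon))$. We do not know the sharp exponent in this larger class.
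\end{oss}

\section{Proof of Theorem \ref{four}}\label{sfour}

In this section $C$ and $c$ are absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We identify $\RR^2$ with $\CC$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Set
$$\psi(x,y):=2+\tfrac12\chi(|x|)\cos(4\arg x)+\tfrac12\chi(|y|)\cos(4\arg y).$$
With $g(\phi):=2+\cos4\phi$, we have $\psi(x,y)=\frac12(g(\arg x)+g(\arg y))$ for $|x|,|y|\ge1$. We look for a self-similar solution.

\begin{defn}
Let $P>0$ and $\rho\in[\frac12,1]$. A \emph{$(P,\rho)$-spiral} is a $C^1$ curve $z:\RR\to\CC$ such that
$$z(t+P)=\ii\rho\,z(t),\qquad\dot z(t)=|\dot z(t)|e^{\ii\vartheta(t)}\ne0,$$
where the tangent angle $\vartheta$ is continuous and nondecreasing, with $\vartheta(t+P)=\vartheta(t)+\pi/2$.
\end{defn}

A spiral is determined by its derivative:
\begin{equation}\label{prim}
z(t)=\frac1{\ii\rho-1}\int_t^{t+P}\dot z(s)\,ds.
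\end{equation}
The integral is nonzero and has argument in $[\vartheta(t),\vartheta(t)+\pi/2]$, while $\arg(\ii\rho-1)\in[3\pi/4,7\pi/8]$. So $z\ne0$, and $z$ has a continuous argument $\phi$ with
\begin{equation}\label{geo}
\frac\pi4\le\vartheta-\phi\le\frac{7\pi}8,\qquad 0<\Big|\frac{\dot z}z\Big|\le3\dot\phi,\qquad\phi(t+P)=\phi(t)+\frac\pi2.
\end{equation}
Here we used $\dot\phi=|\dot z/z|\sin(\vartheta-\phi)$.

\begin{lem}\label{exist}
Let $m\in\{4,6\}$ and $\tb\ge1$. There are a $(P,\rho)$-spiral $w$, with argument $\phi$, and numbers $R>0$ and $\delta\in(0,2P)$ such that $mP=\tb+\delta$,
\begin{equation}\label{adv}
\dot w(t)=k(t)\big(Rw(t+\delta)-w(t)\big),\qquad k(t)=\frac{g(\phi(t))+g(\phi(t+\delta))}2,
\end{equation}
and $\rho$ is the point of $[\frac12,1]$ closest to $R^{-1/m}$.
\end{lem}
\begin{proof}
For $\Gamma\ge1$ to be chosen, let $\mathcal K$ be the set of quadruples $(u,\alpha,P,\rho)$ such that:
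\begin{itemize}
\item $u$ is continuous and $1$-periodic, $\int_0^1u=1$ and $\Gamma^{-1}\le u\le\Gamma$;
\item $\alpha$ is continuous and nondecreasing, $\alpha(0)=0$ and $\alpha(s+1)=\alpha(s)+\pi/2$;
\item $\tb/m\le P\le\tb/(m-2)$ and $\frac12\le\rho\le1$.
\end{itemize}
This is a nonempty closed convex subset of $C([0,1])^2\times\RR^2$. Each quadruple defines a $(P,\rho)$-spiral $z$ through \eqref{prim} and
$$\dot z(t)=\rho^{t/P}u(t/P)e^{\ii\vartheta(t)},\qquad\vartheta(t):=\alpha(t/P).$$
The function $k(t):=\frac12\big(g(\arg z(t))+g(\arg z(t+\tb))\big)$ is $P$-periodic with values in $[1,3]$. Define $p$ by
\begin{equation}\label{p}
\Big(1+\frac\ii\rho\,e^{-\int_0^Pk}\Big)p(t)=\int_{t-P}^te^{-\int_s^tk}\,\dot z(s)\,ds.
\end{equation}
Then $p(t+P)=\ii\rho\,p(t)$ and $\dot p=\dot z-kp$. So $w:=z-p$ solves $\dot w=kp=k(z-w)$.

The integrand in \eqref{p} has argument in $[\vartheta(t)-\pi/2,\vartheta(t)]$, and the factor on the left has argument in $(0,\pi/2)$. Hence $p\ne0$, and $p$ has a continuous argument $\Theta$ with $0<\vartheta-\Theta<\pi$. It follows that $\Theta(t+P)=\Theta(t)+\pi/2$ and
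$$\dot\Theta=\operatorname{Im}(\dot p/p)=|\dot z/p|\sin(\vartheta-\Theta)>0.$$
Thus $w$ is a $(P,\rho)$-spiral. Since $\Theta(0)<0<\Theta(2P)$, the function $\Theta$ has a unique zero $\delta$, and $\delta\in(0,2P)$. Write
$$\dot w(t+\delta)=R^{-1}\rho^{t/P}\hat u(t/P)e^{\ii\hat\alpha(t/P)},\qquad\hat\alpha(s):=\Theta(Ps+\delta),$$
with $R>0$ chosen so that $\int_0^1\hat u=1$. Let $\hat P:=(\tb+\delta)/m$, which lies in $[\tb/m,\tb/(m-2)]$. Let $\hat\rho$ be the point of $[\frac12,1]$ closest to $R^{-1/m}$.

The integrand in \eqref{p} lies in a sector of opening $\pi/2$, and $\int_0^1u=1$. So $|p|$ is bounded above and below on $[0,3P]$ by positive constants that depend on $\tb$ but not on $\Gamma$. We can therefore fix $\Gamma=\Gamma(\tb)$ so that $\Gamma^{-1}\le\hat u\le\Gamma$ always holds. Then $(u,\alpha,P,\rho)\mapsto(\hat u,\hat\alpha,\hat P,\hat\rho)$ maps $\mathcal K$ into itself.

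This map is continuous, because $k,p,\Theta$ depend continuously on the quadruple, locally uniformly in $t$, and $\Theta$ is strictly increasing. Moreover $\dot p$ and $\dot k$ are bounded on $[0,3P]$ in terms of $\tb$, so the functions $\hat u,\hat\alpha$ are equi-Lipschitz. By the Arzel\`a-Ascoli and Schauder theorems, there is a fixed point. At this point $z(t)=Rw(t+\delta)$ by \eqref{prim}, and $\tb+\delta=mP$. Since $g$ is $\pi/2$-periodic, \eqref{adv} follows.
\end{proof}

The main point is that this spiral shrinks very slowly.

\begin{lem}\label{slowspiral}
If $\tb$ is large, then $0\le R-1\le CP^{-3}$.
\end{lem}
\begin{proof}
Note that $P\asymp\tb$. Let $\vartheta$ now be the tangent angle of $w$, and let $\ell(t):=\phi(t+\delta)-\phi(t)\in(0,\pi)$.

\emph{Step 1: rough bounds.} With $Q(t):=R|w(t+\delta)|/|w(t)|$, equation \eqref{adv} reads
\begin{equation}\label{polar}
Qe^{\ii\ell}=1+\frac{\dot w}{kw}.
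\end{equation}
By \eqref{geo}, this gives $\ell\le7\pi/8$, so $\sin\ell\asymp\ell$. Also by \eqref{geo}, $|\ln(Q/R)|\le3\ell$. At some time $\dot\phi=\pi/(2P)$, and there \eqref{polar} gives $Q\asymp1$. Hence $R\asymp1$, and $Q\asymp1$ at all times.

The imaginary part of \eqref{polar} is $\dot\phi=kQ\sin\ell$, so $\dot\phi\asymp\ell$. Then \eqref{polar} gives $|Q-1|\le C\ell$. Since $|k-g(\phi)|\le2\ell$, we get
\begin{equation}\label{speed}
\Big|\frac{\ell}{\dot\phi}-\frac1{g(\phi)}\Big|\le C\ell.
\end{equation}
Finally, $\int_0^P\ell=\delta\pi/2$ and $\int_0^P\dot\phi=\pi/2$, so $\delta\asymp1$.

\emph{Step 2: a differential equation for the angular speed.} Define
$$\Phi(t):=\int_0^\delta\big(\phi(t+s)-\phi(t)\big)\,ds\le\delta\ell(t).$$
For $s\in[0,\delta]$ we have $\dot\phi(t+s)\ge c\,\ell(t+s)\ge c\,(\phi(t+\delta)-\phi(t+s))$. By Gronwall's inequality, $\phi(t+s)-\phi(t)\ge(1-e^{-cs})\ell(t)$. Therefore $\Phi\asymp\ell\asymp\dot\phi$.

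Regard $\Phi$ as a positive $\pi/2$-periodic function of $\phi$. Since $\dot\Phi=\ell-\delta\dot\phi$, estimate \eqref{speed} gives
$$\frac{d\Phi}{d\phi}=h(\phi)+a(\phi)\Phi,\qquad h:=\frac1g-\delta,\qquad|a|\le C,$$
with $a$ continuous. So, for $\phi_1\le\phi_2\le\phi_1+\pi/2$,
\begin{equation}\label{voc}
\Phi(\phi_2)=E(\phi_1)\Phi(\phi_1)+\int_{\phi_1}^{\phi_2}Eh,\qquad E(y):=\exp\int_y^{\phi_2}a\asymp1.
\end{equation}
The function $h$ is $4$-Lipschitz and $|h|\le C$. If $h(\phi)>0$, apply \eqref{voc} on $[\phi-c\,h(\phi),\phi]$. If $h(\phi)<0$, apply it on $[\phi,\phi+c|h(\phi)|]$. In both cases the positivity of $\Phi$ yields
\begin{equation}\label{hsq}
\Phi(\phi)\ge c\,h(\phi)^2.
\end{equation}

Next, take for $\phi_2$ a minimum point of $\Phi$, so that $\Phi(\phi_2)\le C/P$, and let $\phi_1=\phi_2-\pi/2$. Then \eqref{voc} gives $|\int Eh|\le C/P$, with integrals taken over a period. Hence $\int h_\pm\le C\int h_\mp+C/P$. Since $1/g$ is not constant, $\int|h|\ge c$. Thus $\int h_+\ge c$ and $\int h_-\ge c$ for large $P$, that is, $\delta\in[\frac13+c,1-c]$.

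The only critical values of $1/g$ are $\frac13$ and $1$. So the zero set $\mathcal Z$ of $h$ has two points per period, and $|h|\ge c\operatorname{dist}(\cdot,\mathcal Z)$. With \eqref{hsq}, we conclude that
\begin{equation}\label{quad}
\dot\phi\ge c\operatorname{dist}(\phi,\mathcal Z)^2.
\end{equation}

\emph{Step 3: the spiral is almost at rest half of the time.} For $A>0$, let $J$ be the set of $t\in[0,P]$ with $\operatorname{dist}(\phi(t),\mathcal Z)<A/P$. By \eqref{quad}, the measure of $[0,P]\setminus J$ is at most $C\int_{A/P}^\infty y^{-2}dy=CP/A$. Fix an absolute constant $A$ such that $|J|\ge P/2$. Since $\int_J\ell\le C\int_J\dot\phi\le C/P$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cube}
\int_0^P\frac{dt}{\ell(t)}\ge\frac{|J|^2}{\int_J\ell}\ge cP^3.
\end{equation}

\emph{Step 4: the total turning.} By \eqref{adv}, the vector $Rw(t+\delta)-w(t)$ is parallel to $e^{\ii\vartheta(t)}$. Taking its normal component, we get
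$$(R-1)|w(t)|\sin(\vartheta(t)-\phi(t))=R\int_t^{t+\delta}|\dot w(s)|\sin(\vartheta(s)-\vartheta(t))\,ds.$$
Since $\delta<2P$, the last sine lies between $0$ and $\vartheta(t+\delta)-\vartheta(t)$. By \eqref{geo}, $\int_t^{t+\delta}|\dot w|\le C|w(t)|\ell(t)$. Therefore
$$0\le\frac{R-1}{\ell(t)}\le C\big(\vartheta(t+\delta)-\vartheta(t)\big).$$
The integral of the right-hand side over $[0,P]$ is $C\delta\pi/2$. The claim now follows from \eqref{cube}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
By Lemma \ref{slowspiral}, for large $\tb$ we have $\rho=R^{-1/m}\ge1-C\tb^{-3}$. Hence
\begin{equation}\label{close}
w(t-\tb)=w(t+\delta-mP)=\ii^{-m}Rw(t+\delta).
\end{equation}
Equation \eqref{adv} is invariant under dilations, so we may assume $|w(0)|=2e^5$. By \eqref{geo}, for every integer $n$ and $t\in[nP,(n+1)P]$,
$$2\rho^n\le|w(t)|\le2e^{10}\rho^n.$$
Thus, for large $\tb$, we have $|w|\le M:=4e^{10}$ on $[-\tb,0]$ and $|w|\ge1$ on $[-\tb,c\tb^4]$. In particular, $k(t)=\psi(\pm w(t),\pm w(t-\tb))$ for $t\in[0,c\tb^4]$ and all choices of signs.

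Take $m=4$. By \eqref{adv} and \eqref{close}, the functions $x_1=\dots=x_N=w$ solve \eqref{hk} on $[0,c\tb^4]$. Since $2P\le\tb$, on this interval
$$D(t)\ge|w(t)-w(t-2P)|=(1+\rho^{-2})|w(t)|\ge2.$$
For $N=2$, take instead $m=6$. Then $x_1=w$ and $x_2=-w$ solve \eqref{hk} on $[0,c\tb^4]$, and $d(t)=2|w(t)|\ge2$ there.
\end{proof}

\section{The HK-model on the real line}\label{sline}

\begin{proof}[Proof of Theorem \ref{line} (i)]
By \eqref{old}, we may assume that $e^{-\psi_0\tb}\le1/8$. It suffices to prove that $D(C\tb^3)\le D_0/2$. After an affine change of variable, which multiplies $L$ by $D_0\le2M$, we may assume that $D_0=1$ and that all opinions lie in $[0,1]$.

For $x,x+h\in[0,1]$, let $r:=\kappa(x)\psi(x,x+h)$. Then $r\ge r_0:=\psi_0/K$ and $|r-1|\le C|h|$. We claim that, for a large constant $\nu$,
\begin{equation}\label{ent}
e^{\nu h}-1-\nu rh\ge h^2.
\end{equation}
If $\nu h\le-2/r_0$, the left-hand side is at least $1$. Otherwise, by Taylor's formula, it is at least $(\frac12e^{-2/r_0}\nu^2-C\nu)h^2$. This proves \eqref{ent}.

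Let $G(x):=\int_0^x\nu e^{\nu y}\kappa(y)\,dy$ and
$$\mathcal E(t):=\frac1N\sum_{i=1}^N\Big(G(x_i(t))+\int_{t-\tb}^te^{\nu x_i(s)}\,ds\Big)\in[0,C\tb].$$
Put $h_{ij}:=x_j(t-\tb)-x_i(t)$, and let $r_{ij}$ be the value of $r$ for $x=x_i(t)$ and $h=h_{ij}$. By \eqref{hk} and \eqref{ent},
$$-\dot{\mathcal E}=\frac1{N(N-1)}\sum_{i\ne j}e^{\nu x_i}\big(e^{\nu h_{ij}}-1-\nu r_{ij}h_{ij}\big)\ge\frac1{N(N-1)}\sum_{i\ne j}h_{ij}^2=:\mathcal Q(t).$$
So $\int_0^\infty\mathcal Q\le C\tb$. Given $\eta\in(0,1)$, there is then an interval $J=[t_1,t_1+3\tb]$ with $0\le t_1\le C\tb^3/\eta^2$ and $\int_J\mathcal Q\le\eta^2/\tb$. On this interval,
$$\frac1N\sum_i\int_J|\dot x_i|\le K\int_J\sqrt{\mathcal Q}\le C\eta.$$
Moreover, $\mathcal Q(s)\le\eta^2$ for some $s\in[t_1+\tb,t_1+2\tb]$. These two facts show that the average of $|x_j(t_1)-x_i(t_1)|$ over $i\ne j$ is at most $C\eta$. Hence one of the values $x_i(t_1)$, call it $x_*$, satisfies
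$$\frac1N\sum_j|x_j(t)-x_*|\le C\eta,\qquad\forall t\in J.$$
By \eqref{hk}, for every $i$ and almost every $t\in[t_1+\tb,t_1+3\tb]$,
$$\frac d{dt}|x_i-x_*|\le-\psi_0|x_i-x_*|+C\eta.$$
Gronwall's inequality gives $|x_i-x_*|\le e^{-\psi_0\tb}+C\eta$ on $[t_1+2\tb,t_1+3\tb]$. For a small constant $\eta$, we obtain $D(t_1+3\tb)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line} (ii)]
The function $\kappa$ is continuous and injective, hence monotone. Consider the two walks of Sect.~\ref{prel} and put $a:=\mu D_0/4$. For $n<\sigma$ we have $v(X_n-X_n')>D_0/2$. So $sV_n\ge2a$ for a fixed sign $s$, and \eqref{drift} gives
$$s\,\EE_n[Z_{n+1}-Z_n]\ge2a-C\sqrt{q_n}\ge a-Cq_n/a.$$
Sum over $n$ and use \eqref{budget} and Lemma \ref{over}. We get $a\,\EE\sigma\le C\tb+CD_0^2/a$, so $\EE\sigma\le C_\mu\tb/D_0$.

By Lemma \ref{reduction}, as long as $D(t_m)>\varepsilon$ we can define times $0=t_0<t_1<\dots$ with $D(t_{m+1})\le(1-\theta)D(t_m)$ and $t_{m+1}-t_m\le C_\mu\tb^2/D(t_m)$. The sum of $1/D(t_m)$ over these indices is at most $1/(\theta\varepsilon)$, which proves the claim.
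\end{proof}

\section{Proof of Proposition \ref{lower}}\label{slow}

\begin{proof}
Fix a unit vector $v$, and take $x_i(s)=(1+2s/\tb)Mv$ on $[-\tb,0]$ for every $i$. Let $\kappa_*:=\kappa$ if $\kappa$ is constant on $B_M$, and $\kappa_*:=0$ otherwise. For a single walk, let $\Sigma_m:=\sum_{l<m}(\xi_l-\kappa_*)$, stopped when the walk ends.

If $\kappa_*=0$, then $\EE\max_{m\le n}|\Sigma_m|\le n/\psi_0$, and we take $n:=\lfloor c\tb\rfloor$. If $\kappa$ is constant, split $\Sigma_m$ into a martingale and its compensator. Doob's inequality controls the first part, while Lemma \ref{step}, \eqref{qv} and the Cauchy-Schwarz inequality control the second. We get $\EE\max_{m\le n}|\Sigma_m|\le C\sqrt n$, and we take $n:=\lfloor c\tb^2\rfloor$. In both cases, for $c$ small and any starting point,
$$\PP\Big(\max_{m\le n}|\Sigma_m|\le\tb/16\Big)\ge0.99.$$

Start the walk at $t=n(\tb+\kappa_*)-\tb/4$. On the above event it makes exactly $n$ steps, and $|T_n+\tb/4|\le\tb/16$. Then $\langle X_n,v\rangle\ge3M/8$. By the martingale property,
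$$\langle x_i(t),v\rangle\ge0.99\cdot\tfrac38M-0.01M>M/4.$$
In the same way, $\langle x_i(t-\tb/2),v\rangle<-M/4$. Thus $D(t)>M/2$, and the proposition follows because $D$ is nonincreasing.
\end{proof}

\end{document}
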